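# THE NEAREST EUCLIDEAN DISTANCE MATRIX TO SAMPLES OF AN ANALYTIC NON-EUCLIDEAN DISSIMILARITY HAS BOUNDED EMBEDDING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest Euclidean distance matrix problem has no rank constraint, and its solution may need $n-1$ dimensions. We ask what happens when the data are the values of one dissimilarity function at more and more points. Suppose that the function is real analytic on a connected manifold and that the points follow a compactly supported density. We prove that if the function is not Euclidean on the support, then the embedding dimension of the solution stays bounded as $n\to\infty$. No genericity assumption is needed, and one bound serves all $H$-weighted problems whose weights are positive with a given bound on their ratios. The statement is false for $C^\infty$ dissimilarities. The bound is obtained by compactness. For the unweighted problem we also give an explicit a posteriori bound, and we show that for large samples at least half of the eigenvalues of the generalized Hessian at the dual solution have exact order $1/n$.

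**Key words.** Euclidean distance matrix, embedding dimension, multidimensional scaling, analytic kernel, generalized Hessian

**AMS subject classifications.** 90C22, 90C25, 51K05, 62H25

## 1. Introduction

A standard way to represent dissimilarity data by points is to replace the data matrix by the nearest Euclidean distance matrix (EDM). This problem is convex because it leaves the dimension of the points free. It is therefore usually regarded as a first phase, after which the dimension has to be reduced by other means [10]. The aim of this paper is to show that, for a large class of data, the convex problem limits the dimension by itself.

An $n\times n$ matrix $X$ is an EDM if $X_{ij}=|p_i-p_j|^2$ for some points $p_1,\dots,p_n$ of a Euclidean space. The dimension $r(X)$ of their affine hull is the *embedding dimension*. Let $e$ be the all-ones vector and $J:=I-ee^T/n$. By Schoenberg's theorem [19], a symmetric matrix $X$ with zero diagonal is an EDM exactly when $-JXJ\succeq0$, and then $r(X)=\operatorname{rank}(JXJ)$. Given a symmetric matrix $D$ with zero diagonal, we consider the $H$-weighted problem [2, 16]

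$$\min\ \|H\circ(X-D)\|_F^2/2\quad\text{s.t.}\quad X\text{ is an EDM}. \tag{1}$$

Here $\circ$ is the Hadamard product, and $H$ is symmetric with

$$1\le H_{ij}^2\le K\quad\text{for all } i,j. \tag{2}$$

The solution is unique. The case $K=1$ is the *unweighted* problem. We are interested in data of the form

$$D_{ij}=\delta(z_i,z_j),\qquad z_1,\dots,z_n\in M, \tag{3}$$

where the empirical measure of the points is close to a fixed measure $\mu$. Our assumptions are as follows.

- **(A1)** $U$ is a connected real analytic manifold of dimension $d\ge1$. The function $\delta:U\times U\to\mathbb R$ is real analytic, symmetric, and zero on the diagonal.
- **(A2)** $\mu$ is a probability measure with compact support $M\subset U$, and it has a density in local coordinates.
- **(A3)** $\delta$ is *non-Euclidean* on $M$: some matrix (3) is not an EDM.

The squared distance of a hyperbolic space is a typical example.

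Algorithms for the unweighted problem are well developed. They include alternating projections [8, 9] and the quadratically convergent semismooth Newton method of Qi [16]. Our question comes from Table 1 of [16]. One of its three test problems consists of noiseless samples of a fixed non-Euclidean function, a truncated squared distance. On that problem alone, the iteration count of alternating projections is nearly proportional to $n$: it is 162, 342, 861, and 1783 for $n=100$, 200, 500, and 1000. This points to a dual Hessian with eigenvalues of order $1/n$, which is what one would expect from a solution of bounded dimension. Does the embedding dimension stop growing with $n$?

The closest published result known to us is due to Bailey and Gower [3]. In the unweighted case, $r(X)$ is at most the number of positive eigenvalues of $-JDJ$, which is the dimension produced by classical scaling. Under (A1)–(A3), that number can be $n-3$ or more (Example 5.2). The large-sample limit of classical scaling was studied in [1, 12, 14], and it is infinite dimensional already for a circle. It is also known that keeping all positive eigenvalues can worsen the fit [20, 21]. Murray and Pickarski [15] studied the population least squares problem in a prescribed dimension, and the convex models in [5, 22] add a penalty to lower the dimension. To our knowledge, none of these works bounds $r(X)$ for (1) independently of $n$ when $\delta$ has infinite rank.

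Our main result, Theorem 3.4, gives such a bound. *Under* (A1)–(A3) *there is $r_*=r_*(\delta,\mu,K)$ such that $r(X)\le r_*$ for all weights* (2) *and all samples whose empirical measure is sufficiently close to $\mu$.* Thus, within this class, the dimension can diverge only when the data are exactly Euclidean. The main difficulty is that some rows of $D$ may be fitted exactly or almost exactly. Such rows can produce unbounded dimension for $C^\infty$ data (Example 5.3). We do not exclude them by any assumption. They are controlled through the Noetherian property of analytic germs.

Section 2 contains the optimality conditions and three lemmas. Section 3 proves the main theorem. Section 4 treats the unweighted problem, giving an explicit bound (Theorem 4.1) and an estimate for the generalized Hessian (Theorem 4.2). Examples follow in section 5, and open questions in section 6.

## 2. Preliminaries

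We use notation that covers both matrices and their limits. Since (1) is positively homogeneous in $D$, we assume $|\delta|\le1$ on $M\times M$.

### 2.1. Notation

Let $\Omega$ be a finite measure space. Hilbert spaces are real and separable. For a measurable function $u$ on $\Omega$ with scalar or Hilbert space values, $\|u\|^2:=\int|u|^2$. A kernel $A(x,x')$ is identified with its integral operator on $L^2(\Omega)$, and $A_x:=A(x,\cdot)$ is its row at $x$. Scalar functions act by multiplication.

The operator, Hilbert–Schmidt, and trace norms are $\|A\|$, $\|A\|_2$, and $\|A\|_1$. We put $\langle A,B\rangle:=\iint A\circ B$, so that $|\langle A,B\rangle|\le\|A\|\,\|B\|_1$. The kernel $\langle u(x),v(x')\rangle$ has trace $\int\langle u,v\rangle$ and trace norm at most $\|u\|\,\|v\|$.

An $n\times n$ matrix is viewed as a kernel on $\{1,\dots,n\}$, each index having mass $1/n$.

### 2.2. Optimality conditions

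Let $\Omega$ be a probability space. A *system* consists of bounded symmetric kernels $D,W$ with $1\le W\le K$, and bounded functions $g:\Omega\to\mathbb R$ and $f=(f_1,f_2,\dots):\Omega\to\ell^2$ with $a:=g-|f|^2\ge0$. We associate with it

$$X(x,x'):=g(x)+g(x')-2\langle f(x),f(x')\rangle,\qquad E:=X-D,\qquad R:=W\circ E,$$

$$\rho(x):=\|E_x\|,\qquad s(x):=\int R_x,\qquad L:=s-R.$$

Thus $\rho(x)$ is the root mean square error in row $x$, and $L$ is the stress matrix of rigidity theory. We have $L1=0$ and, for bounded $\psi$,

$$\iint R(x,x')\,(\psi(x)-\psi(x'))^2=2\langle\psi,L\psi\rangle. \tag{4}$$

**Definition 2.1.** A system is *stationary* if $s\ge0$, $sa=0$, $L\succeq0$, and $Lf_j=0$ for all $j$.

Since $X_x-g$ is an affine function of $f$, a stationary system satisfies

$$E_x-(g-D_x)\in\ker L\quad\text{for all }x. \tag{5}$$

**Proposition 2.2.** *Let $X$ solve* (1) *under* (2), *and let $f(1),\dots,f(n)$ realize $X$ with centroid $0$. With $g:=|f|^2$ and $W:=H\circ H$, the resulting system is stationary. Moreover, $s(i)=0$ if and only if $\rho(i)=0$. If all $|D_{ij}|\le1$, then $g\le K$.*

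*Proof.* The EDMs form a convex cone. Hence $\langle R,Y\rangle\ge0$ for every EDM $Y$, and $\langle R,X\rangle=0$. By (4), $L\succeq0$ and $Lf_j=0$. The diagonal entries of $L$ are the numbers $s(i)$. They are therefore nonnegative, and $s(i)=0$ exactly when row $i$ of $R$ vanishes.

Choose $i$ maximizing $b:=|f(i)|$, and suppose $b>0$. The function $\psi(j):=\langle f(i)-f(j),f(i)\rangle/b$ is nonnegative, has mean $b$, and satisfies $\psi^2\le X_i$. Since $L\psi=0$ and $\psi(i)=0$, we have $\int R_i\psi=0$. Jensen's inequality gives

$$b^3\le\int\psi^3\le\int W_iX_i\psi=\int W_iD_i\psi\le Kb. \qquad\square$$

In particular, for the data (3), the quantities $|E|$, $|R|$, $s$, and $\|L\|$ are bounded in terms of $K$.

### 2.3. Two consequences of analyticity

Call a subset of a Hilbert space *tame* if it lies in a finite union of sets $\Psi(Z)$. Here $Z$ is a compact subset of an open set in some $\mathbb R^p$, and $\langle w,\Psi(\cdot)\rangle$ is real analytic on that open set for every vector $w$.

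Tameness is preserved by bounded linear maps and by products with bounded intervals. If $\mathcal A$ is tame and $k$ is fixed, then so is $\{\sum_{j=1}^kc_j\nu_j:\ |c_j|\le1,\ \nu_j\in\mathcal A\}$.

The next lemma dominates infinitely many analytic functions by finitely many, as in the theory of Bautin ideals [7].

**Lemma 2.3.** *If $\mathcal A$ is tame, then $\{\nu/|\nu|:\ 0\ne\nu\in\mathcal A\}$ is relatively compact in norm.*

*Proof.* It suffices to consider $y_j=\Psi(\zeta_j)/|\Psi(\zeta_j)|$ with $\zeta_j\to\zeta\in Z$ and $y_j\rightharpoonup y$, and to prove $|y|=1$.

The ring of real analytic germs at $\zeta$ is Noetherian [18]. The ideal generated by all $\langle w,\Psi\rangle$ is therefore generated by finitely many of them, corresponding to $w_1,\dots,w_m$. Put $t_j:=1/j+\sum_l|\langle w_l,y_j\rangle|$. For each fixed $w$, the sequence $\langle w,y_j\rangle/t_j$ is bounded. By the uniform boundedness principle, so is $|y_j|/t_j=1/t_j$. Thus $y\ne0$.

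Suppose $|y|<1$, and let $P$ be the projector onto $y^\perp$. Then $Py_j\rightharpoonup0$ and $|Py_j|^2\to1-|y|^2>0$. The normalized vectors $P\Psi(\zeta_j)/|P\Psi(\zeta_j)|$ tend weakly to zero. This contradicts the previous paragraph applied to $P\Psi$. $\square$

**Lemma 2.4.** *Under* (A1)–(A2), *there are a Hilbert space $\mathcal B$, a self-adjoint operator $S$ with $\|S\|\le1$, and a bounded Borel map $\Phi:M\to\mathcal B$ with tame image, such that*

$$\delta(z,z')=\langle\Phi(z),S\Phi(z')\rangle\qquad(z,z'\in M). \tag{6}$$

*For every $\nu\ne0$, the function $h_\nu:=\langle S\nu,\Phi(\cdot)\rangle$ is continuous on $M$ and nonzero in $L^2(\mu)$.*

*Proof.* Cover $M$ by finitely many compact subsets of charts. On products of these sets, the radii of convergence of $\delta$ have a positive lower bound. We can therefore split $M$ into finitely many Borel pieces, each carrying rescaled coordinates $\zeta\in[-\frac12,\frac12]^d$, so that on each product of pieces $\delta$ is a power series with absolutely summable coefficients.

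Assign to each piece a copy of $\ell^2(\mathbb N^d)$, and let $\Phi(z)$ be the vector of monomials $(\zeta^\alpha)_\alpha$ in the appropriate copy. The Taylor coefficients define a bounded self-adjoint $S$ on the direct sum, and (6) holds.

Now compress $S$ to the closed span of $\Phi(M)$, project onto the orthogonal complement of its kernel, and rescale to get $\|S\|\le1$. This preserves (6) and tameness. Afterwards, $S$ is injective and $\Phi(M)$ has dense span. Hence $h_\nu$ is a uniform limit of linear combinations of the functions $\delta(z,\cdot)$, and it is not identically zero when $\nu\ne0$. The last assertion follows because $M$ is the support of $\mu$. $\square$

### 2.4. A spectral estimate

Optimality supplies only an upper bound on the spectrum of the scaled residual. The following lemma converts it into a lower bound. The block argument is of the kind used in Hoffman's bound for the chromatic number.

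**Lemma 2.5.** *Let $F(x,x')=\langle u(x),u(x')\rangle-\langle v(x),v(x')\rangle$, where $u$ is bounded and $|v|\le|u|$. Let $W$ be symmetric with $1\le W\le K$, and suppose $T:=W\circ F\preceq I$. Let $u^\perp$ be the component of $u$ orthogonal to a subspace $\mathcal E$ of dimension at most $p$. Then, for $0<\eta<1$,*

$$1+\|I-T\|\le N(p,\eta)+9K\left(\eta\|u\|^2+\eta^{-1}\|u^\perp\|^2\right), \tag{7}$$

*where $N(p,\eta)$ depends only on $p$ and $\eta$.*

*Proof.* We partition $\Omega$ into cells and define $b\ge0$ so that

$$T(x,x')\ge-b(x)b(x')\quad\text{whenever $x,x'$ lie in one cell}. \tag{8}$$

The first cell is $\{|u^\perp|^2\ge\eta|u|^2\}$. Since $T(x,x')\ge-2K|u(x)||u(x')|$, we may take $b=(2K/\eta)^{1/2}|u^\perp|$ there.

For the other points, partition the unit ball of $\mathcal E$ into finitely many sets of diameter at most $\sqrt\eta$, and classify $x$ by the $\mathcal E$-component of $u(x)/|u(x)|$. Within one cell, these unit vectors differ by at most $3\sqrt\eta$. Hence

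$$F(x,x')\ge\langle u(x),u(x')\rangle-|u(x)||u(x')|\ge-\tfrac92\eta|u(x)||u(x')|,$$

and we may take $b=(9K\eta/2)^{1/2}|u|$.

Let $T_\alpha,b_\alpha$ be the restrictions to a cell. By (8), the kernel $B:=T_\alpha+b_\alpha\otimes b_\alpha$ is pointwise nonnegative. Thus

$$|\langle\psi,B\psi\rangle|\le\langle|\psi|,B|\psi|\rangle\le(1+\|b_\alpha\|^2)\|\psi\|^2,$$

and so $0\preceq I-T_\alpha\preceq(2+2\|b_\alpha\|^2)I$. The norm of a positive semidefinite block operator is at most the sum of the norms of its diagonal blocks. Summing over the cells proves (7). $\square$

## 3. Bounded embedding dimension

Throughout this section, (A1)–(A3) hold. We consider a sequence of instances (1)–(3) whose empirical measures converge weakly to $\mu$. We label the instances by their size and mark their systems by a superscript $n$. The weights may vary arbitrarily subject to (2).

We extract a limit system and show that its operator $L$ has finite nullity. We then transfer this information back to the matrices. Constants denoted by $C$ may depend on the limit system, but not on $n$ or on the parameters $\epsilon,\eta,\beta$ below.

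### 3.1. The limit system

Suppose $i_n:\Omega\to\{1,\dots,n\}$ is uniformly distributed. Composition with $i_n$ lifts the $n$th system to $\Omega$. The lifted operator $L^n$ agrees with the original one on functions of $i_n$, and it is multiplication by $s^n\ge0$ on their orthogonal complement. The lifted system is therefore stationary.

**Proposition 3.1.** *Along a subsequence, the systems can be lifted to a common space $\Omega$ with the following properties. There is a stationary system with $D(x,x')=\delta(\xi(x),\xi(x'))$, where $\xi:\Omega\to M$ has law $\mu$, such that*

- *$\xi^n:=z_{i_n}\to\xi$ and $g^n\to g$ almost everywhere;*
- *$\|E^n-E\|_2\to0$;*
- *$L^n\to L$ in the weak operator topology.*

*Proof.* Choose principal axes, so that $f_1^n,f_2^n,\dots$ are orthogonal with nonincreasing norms. Then $\|f_j^n\|^2\le K/j$, and

$$\Big\|\sum_{j>m}f_j^n\otimes f_j^n\Big\|_2^2\le K^2/m. \tag{9}$$

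The triples $(z_i,g^n(i),f^n(i))$ lie in the compact metrizable space $M\times[0,K]\times[-\sqrt K,\sqrt K]^{\mathbb N}$. Pass to a subsequence along which their empirical laws converge. Skorokhod's representation theorem gives uniform indices $i_n$ such that the triples converge almost everywhere, coordinate by coordinate, to some $(\xi,g,f)$.

Fatou's lemma gives $|f|^2\le g$. Dominated convergence and (9) give $X^n\to X$ and $D^n\to D$ in $L^2$.

Along a further subsequence, $W^n$ converges weak* in $L^\infty$ to some $W$ with $1\le W\le K$. It follows that $R^n\to R$ and $s^n\to s$ weak*. Thus $L^n\to L$ in the weak operator topology, $s\ge0$, and $L\succeq0$. Since $f_j^n\to f_j$ in $L^2$, we have $Lf_j=0$. Finally, by (4),

$$0=\lim_n\langle R^n,X^n\rangle=\langle R,X\rangle=2\int sa.$$

Hence $sa=0$ almost everywhere. We discard the exceptional null sets. $\square$

### 3.2. Nullity of the limit operator

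The idea is to remove from $E$ everything that is fitted exactly. What remains satisfies $|E(x,x')|\le C\rho(x)\rho(x')$.

**Proposition 3.2.** *In the limit system, $\rho>0$ almost everywhere and $\dim\ker L<\infty$.*

*Proof.* Define

$$\Psi:=\Big(\Phi(\xi),\ \frac{g+1}{\sqrt2}\Big),\qquad V:=\Big((I+S)^{1/2}\Phi(\xi),\ \frac{g-1}{\sqrt2},\ \sqrt2f\Big),\qquad\Theta:=(\Psi,V).$$

On the target space of $\Theta$, consider the indefinite form

$$[(\psi,w),(\psi',w')]:=\langle\psi,\psi'\rangle-\langle w,w'\rangle.$$

By (6),

$$E(x,x')=[\Theta(x),\Theta(x')],\qquad[\Theta(x),\Theta(x)]=2a(x)\ge0. \tag{10}$$

*Step 1: $\rho>0$ almost everywhere.* For each $\psi\in L^2(\Omega)$, the function

$$z\mapsto\big\langle L\psi,\ g-\delta(z,\xi(\cdot))\big\rangle$$

is analytic on $U$, since $M$ is compact. By (5), it vanishes at $\xi(x)$ whenever $\rho(x)=0$. If this happens on a set of positive measure, then by (A2) and connectedness the function vanishes identically. Using (5) again, we obtain $LE=0$. Taking the trace gives

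$$0=\operatorname{tr}(sE)-\operatorname{tr}(RE)=2\int sa-\langle R,E\rangle\le-\|E\|_2^2.$$

Thus $D=X$ almost everywhere, and $\delta$ is negative semidefinite on the functions of mean zero in $L^2(\mu)$. By continuity and Schoenberg's theorem, every matrix (3) is an EDM. This contradicts (A3).

*Step 2: reducing the factorization.* Let $\Gamma$ be the closed span of the support of the law of $\Theta$. We may assume $\Theta(x)\in\Gamma$ for all $x$. Define

$$\mathcal N:=\{\gamma\in\Gamma:\ [\gamma,\Theta(x)]=0\text{ for almost all }x\}.$$

This closed subspace satisfies $[\mathcal N,\Gamma]=0$. In particular, $|\psi|=|w|$ for every $(\psi,w)\in\mathcal N$. So $\mathcal N$ is the graph of a linear isometry $\iota$ defined on a closed subspace $\mathcal N_+$. Let $P$ be the orthogonal projector onto $\mathcal N_+$, and put

$$u:=\Psi-P\Psi,\qquad v:=V-\iota P\Psi.$$

The pair $(u,v)$ differs from $\Theta$ by an element of $\mathcal N$. Hence (10) gives

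$$E(x,x')=\langle u(x),u(x')\rangle-\langle v(x),v(x')\rangle,\qquad|v|\le|u|. \tag{11}$$

The values of $u$ form a tame set. We claim that

$$|u(x)|\le C\rho(x). \tag{12}$$

Otherwise there are points $x_j$ with $\rho(x_j)/|u(x_j)|\to0$. By (11) and Lemma 2.3, a subsequence of $(u(x_j),v(x_j))/|u(x_j)|$ converges weakly to some $\gamma=(\psi,w)\in\Gamma$ with $|\psi|=1$ and $\psi\perp\mathcal N_+$. The functions $E_{x_j}/|u(x_j)|$ converge pointwise and boundedly to $[\gamma,\Theta(\cdot)]$, and their norms tend to zero. Thus $\gamma\in\mathcal N$ and $\psi\in\mathcal N_+$, a contradiction.

*Step 3: integrability of $|u|^2/s$.* For $0<\epsilon\le1$, set

$$\sigma:=s+\epsilon,\qquad T:=\sigma^{-1/2}R\sigma^{-1/2},\qquad t:=1+\|I-T\|,\qquad Q:=\int|u|^2/\sigma.$$

We have $I-T=\sigma^{-1/2}(L+\epsilon)\sigma^{-1/2}\succeq0$. Also,

$$\|R\sigma^{-1/2}\|=\|\sigma^{1/2}-(L+\epsilon)\sigma^{-1/2}\|\le C+\|L+\epsilon\|^{1/2}\|I-T\|^{1/2}\le C\sqrt t.$$

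By (11), $\|E\sigma^{-1/2}\|_1\le2\|u\|\sqrt Q$. Using (12) and $W\ge1$, we get

$$Q\le C\int\rho^2/\sigma\le C\langle R\sigma^{-1/2},E\sigma^{-1/2}\rangle\le C\sqrt{tQ}.$$

Therefore $Q\le Ct$.

For any $\eta\in(0,1)$, Lemma 2.3 provides a subspace of finite dimension $p$ for which $|u^\perp|\le\eta|u|$. Lemma 2.5, applied to $u/\sqrt\sigma$ and $v/\sqrt\sigma$, yields $t\le N(p,\eta)+18K\eta Q$. Fix $\eta$ so small that the last term is at most $t/2$. Then $t$ and $Q$ are bounded independently of $\epsilon$.

By Step 1 and (11), $u\ne0$ almost everywhere. Letting $\epsilon\downarrow0$, we conclude that $s>0$ almost everywhere and $\int|u|^2/s<\infty$. Since $|R(x,x')|\le2K|u(x)||u(x')|$, the kernel $R(x,x')/\sqrt{s(x)s(x')}$ is Hilbert–Schmidt. The map $\psi\mapsto\sqrt s\,\psi$ sends $\ker L$ injectively into its eigenspace for the eigenvalue $1$. That eigenspace is finite dimensional. $\square$

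The last argument is the Birman–Schwinger principle [17, sect. XIII.3].

### 3.3. Approximation at the accuracy of the residual

Proposition 3.2 alone does not bound $r(X^n)$, because matrices of high rank can converge to a kernel of low rank. We need an approximation whose error in each row is proportional to the residual in that row. It is obtained from the maximal volume principle [11].

Write $\phi_i:=(1,\Phi(z_i))\in\mathbb R\oplus\mathcal B$, and define

$$A_n(c,\nu):=(L^n)^{1/2}\big(cg^n-h_\nu(\xi^n)\big),\qquad A(c,\nu):=L^{1/2}\big(cg-h_\nu(\xi)\big).$$

The boundedness of $g^n$, $\Phi$, and $L^n$, together with (5), gives

$$\|A_n\|_2\le C,\qquad A_n\phi_i=(L^n)^{1/2}E_i^n,\qquad\|A_n\phi_i\|\le C\rho^n(i). \tag{13}$$

By Lemma 2.4 and Proposition 3.2, the number $k:=\dim\ker A$ is at most $1+\dim\ker L<\infty$.

**Proposition 3.3.** *For all large $n$ in the subsequence, the following hold.*

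(i) *There is a subspace $\mathcal F$, spanned by at most $k$ of the $\phi_i$, such that $\operatorname{dist}(\phi_i,\mathcal F)\le C\rho^n(i)$ for all $i$.*

(ii) *For every $\beta>0$, there is a subspace $\mathcal G$ such that $\operatorname{dist}(\phi_i,\mathcal G)^2\le\beta\rho^n(i)^2$ for all $i$. Its dimension is at most a number $p(\beta)$ independent of $n$.*

*Proof.* Let $\mathcal S$ be the closure of the set of unit vectors that are linear combinations of at most $k+1$ vectors $(1,\Phi(z))$. It is compact by Lemma 2.3.

Proposition 3.1 and the continuity of $h_\nu$ give $\|A_ny\|\to\|Ay\|$ for each $y$. Since the $A_n$ are uniformly bounded, the convergence is uniform on $\mathcal S$. Hence there is $c_0>0$ such that, for large $n$,

$$\|A_ny\|\ge c_0\quad\text{for all }y\in\mathcal S\cap(\ker A)^\perp. \tag{14}$$

If the $\phi_i$ span at most $k$ dimensions, (i) is clear. Otherwise put $w_i:=\phi_i/(\rho^n(i)+\epsilon)$, so that $\|A_nw_i\|\le C$. Choose $k$ of these vectors spanning a parallelepiped of maximal volume, and let $\mathcal F$ be their span.

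Let $w_i\notin\mathcal F$. The span of $w_i$ and the chosen vectors has dimension $k+1$, so it contains a unit vector $y=\sum c_jw_j$ orthogonal to $\ker A$. The distance of any one of these $k+1$ vectors from the span of the others equals the volume of all of them divided by the volume of the others. By maximality, it is at least $\operatorname{dist}(w_i,\mathcal F)$. Thus $|c_j|\le1/\operatorname{dist}(w_i,\mathcal F)$, and (14) gives

$$c_0\le C(k+1)/\operatorname{dist}(w_i,\mathcal F).$$

We obtain $\operatorname{dist}(\phi_i,\mathcal F)\le C(\rho^n(i)+\epsilon)$. For fixed $n$ there are finitely many choices of $\mathcal F$, so letting $\epsilon\downarrow0$ proves (i).

The component of $\phi_i$ orthogonal to $\mathcal F$ is a multiple of an element of $\mathcal S$. For (ii), add to $\mathcal F$ the span of a sufficiently fine finite net in $\mathcal S$. $\square$

### 3.4. The main theorem

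For an instance of (1), let $\Omega':=\{i:\ s(i)>0\}$. By Proposition 2.2, this is the set of rows that are not fitted exactly, and $E$, $R$, and $L$ vanish outside $\Omega'\times\Omega'$. Denote the restriction of $L$ to $\Omega'$ by $L'$.

**Theorem 3.4.** *Assume* (A1)–(A3), *and let $K\ge1$. There are an integer $r_*$ and a weak neighborhood $\mathcal U$ of $\mu$, depending only on $\delta$, $\mu$, and $K$, with the following property. If the empirical measure of $z_1,\dots,z_n\in M$ lies in $\mathcal U$ and $H$ satisfies* (2), *then the solution of* (1) *with data* (3) *satisfies*

$$r(X)\le r_*.$$

*Moreover, $|\Omega'|\ge3n/4$ and $\dim\ker L'\le r_*$.*

*Proof.* Suppose not. Then there is a sequence of instances, with empirical measures tending to $\mu$, whose $m$th member violates the conclusion with $r_*=m$. Pass to the subsequence of Proposition 3.1. Since $\rho^n\to\rho$ in $L^2$ and $\rho>0$ almost everywhere, $|\Omega'|/n\to1$. We reach a contradiction by bounding $r(X)$ and $\dim\ker L'$.

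Fix a large $n$ and drop the superscript. We work on $\Omega'$, each index keeping its mass $1/n$. Put

$$F:=s^{-1/2}Es^{-1/2},\qquad T:=W\circ F,\qquad t:=1+\|I-T\|,\qquad\mathcal I:=\int\rho^2/s.$$

Then $I-T=s^{-1/2}Ls^{-1/2}\succeq0$ and $\|T\|\le t$.

*Step 1: $\mathcal I\le Ct$.* Since $E$ has zero diagonal,

$$\mathcal I\le\operatorname{tr}(s^{-1}RE)=-\operatorname{tr}(s^{-1}LE)\le\sqrt t\,\|L^{1/2}Es^{-1/2}\|_1. \tag{15}$$

By (13), the last operator maps $\psi$ to $\int\psi(i)\,A_n\phi_i/\sqrt{s(i)}$. Split it into two operators by writing $\phi_i=\phi_i'+\phi_i''$ with $\phi_i'\in\mathcal F$ and $\phi_i''\perp\mathcal F$. Proposition 3.3(i) and (13) give $|\phi_i''|\le C\rho(i)$ and $\|A_n\phi_i'\|\le C\rho(i)$.

The first operator has rank at most $k$ and Hilbert–Schmidt norm at most $C\sqrt{\mathcal I}$. The second is the product of $A_n$ and an operator of Hilbert–Schmidt norm at most $C\sqrt{\mathcal I}$. Both therefore have trace norm at most $C\sqrt{\mathcal I}$. Now (15) gives $\mathcal I\le Ct$.

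*Step 2: the positive part of $F$.* Write the positive and negative parts of $F$ as the Gram kernels of functions $u$ and $v$, in eigenvector coordinates. Since $F$ has zero diagonal, $|u|=|v|$. With $Q:=\|u\|^2$, we have $\|F\|_1=2Q$ and

$$\|F\|_2^2\le\langle T,F\rangle\le2tQ. \tag{16}$$

By (6), $E\preceq X+(\langle\phi_i,\phi_j\rangle)_{ij}$. The matrix $X$ has at most one positive eigenvalue. Decompose each $\phi_i$ along $\mathcal G$ and $\mathcal G^\perp$ as in Proposition 3.3(ii). This gives $F\preceq F_1+F_2$, where $F_1$ has at most $p(\beta)+1$ positive eigenvalues, $F_2\succeq0$, and $\operatorname{tr}F_2\le\beta\mathcal I$. With eigenvalues in nonincreasing order, Weyl's inequality yields

$$\sum_{j>p(\beta)+1}\max\{\lambda_j(F),0\}\le\beta\mathcal I. \tag{17}$$

Taking $\beta=1$ and using (16) and Step 1, we get

$$Q\le\sqrt{p(1)+1}\,\|F\|_2+\mathcal I\le C\sqrt{tQ}+Ct.$$

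Hence $Q\le Ct$.

*Step 3: $t\le C$.* Take $\beta=\eta^2$, and apply Lemma 2.5 to the span of the first $p(\eta^2)+1$ coordinates of $u$. The left side of (17) is then $\|u^\perp\|^2$, so

$$t\le N\big(p(\eta^2)+1,\eta\big)+9K\eta(Q+\mathcal I).$$

By Steps 1 and 2, a small $\eta$ independent of $n$ makes the last term at most $t/2$. Thus $t\le C$, and (16) gives $\|T\|_2\le K\|F\|_2\le C$.

*Step 4: counting dimensions.* The nullity of $L'$ is the multiplicity of the eigenvalue $1$ of $T$. It is therefore at most $\|T\|_2^2\le C$. Every affine function of $f$, restricted to $\Omega'$, belongs to $\ker L'$. So the points $f(i)$ with $i\in\Omega'$ have an affine hull of bounded dimension.

For $i\notin\Omega'$, we have $X_i=D_i$, and $\phi_i\in\mathcal F$ by Proposition 3.3(i). By (6), the EDM of these remaining points has rank at most $k$. Their affine hull has dimension at most $k$, and consequently $r(X)\le\dim\ker L'+k\le C$. $\square$

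**Corollary 3.5.** *Assume* (A1)–(A2). *Let $X^n$ solve instances* (1)–(3) *with fixed $K$ and empirical measures converging weakly to $\mu$. If $\delta$ is Euclidean on $M$ and has no finite dimensional realization there, then $r(X^n)\to\infty$. In every other case, $r(X^n)$ is bounded.*

*Proof.* The non-Euclidean case is Theorem 3.4. In the Euclidean case, $X^n=D^n$. Every finite subset of $M$ is a limit of sample points, and rank is lower semicontinuous. $\square$

We add three remarks.

(R1) For independent samples from $\mu$, the conclusion of Theorem 3.4 fails with probability exponentially small in $n$. Indeed, $\mathcal U$ contains a neighborhood defined by finitely many continuous test functions, and Hoeffding's inequality applies to each.

(R2) Under the hypotheses of the theorem, the nonconvex embedding problem with constraint $r(X)\le r$ (see [16, eqs. (6), (70)]) has the same solution as (1) whenever $r\ge r_*$.

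(R3) The weights may depend on the data and even on the solution. The theorem therefore also covers minimizers of $\sum_{i,j}\ell(X_{ij}-D_{ij})$ over the EDMs, where $\ell$ is convex and differentiable with $1\le\ell'(\tau)/\tau\le K$ for $\tau\ne0$. Such a minimizer satisfies the optimality conditions of (1) with $H_{ij}^2=\ell'(E_{ij})/E_{ij}$, read as $1$ when $E_{ij}=0$.

## 4. Application to the unweighted problem

In this section $K=1$, so that $R=E$.

### 4.1. An explicit bound

Here a trace identity can replace Lemma 2.5. The resulting bound holds for arbitrary matrices. It compares $r(X)$ with the number of negative eigenvalues of $D$ that survive a perturbation whose size is set by the residual.

**Theorem 4.1.** *Let $D$ be symmetric with zero diagonal and not an EDM. Let $X$ be its nearest EDM, and put $\bar\rho:=\max_i\rho(i)$. Suppose that $B\succeq0$ satisfies $B_{ii}\le\rho(i)^2/(6\bar\rho)$ for all $i$, and that $D+B$ has at most $m$ negative eigenvalues. Then $r(X)\le2m$.*

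*Proof.* The matrix $B$ vanishes outside $\Omega'\times\Omega'$. On $\Omega'$, let $T:=s^{-1/2}Rs^{-1/2}\preceq I$ and $\tau:=\operatorname{tr}(s^{-1/2}Bs^{-1/2})$. Let $Q$ be the sum of the positive eigenvalues of $T$. Since $\operatorname{tr}T=0$, the negative ones sum to $-Q$.

We have $s\le\bar\rho$ and $\|L\|\le2\bar\rho$. A unit eigenvector $w$ of $T$ with eigenvalue $\lambda$ satisfies

$$\langle w,sw\rangle\le\bar\rho,\qquad(1-\lambda)\langle w,sw\rangle\le\|(I-T)^{1/2}s(I-T)^{1/2}\|=\|L\|\le2\bar\rho.$$

Use the first inequality for $0<\lambda\le1$ and the second for $\lambda<0$. Then

$$6\bar\rho\,\tau\le\int\rho^2/s=\operatorname{tr}(TsT)\le3\bar\rho\,Q.$$

The matrix $R-B=X-(D+B)$ has at most $m+1$ positive eigenvalues. Weyl's inequality and $T\preceq I$ give $Q\le m+1+\tau$. Hence $\tau\le m+1$.

Return to all $n$ indices. For nonzero $\psi$ in the span of the centered coordinates $f_j$, the equation $L\psi=0$ gives

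$$\langle\psi,(s+D)\psi\rangle=\langle\psi,X\psi\rangle=-2\Big|\int\psi f\Big|^2<0.$$

So $s-B=(s+D)-(D+B)$ has at least $r(X)-m$ negative eigenvalues, and $s^{-1/2}Bs^{-1/2}$ has at least that many eigenvalues greater than $1$. If $r(X)>m$, it follows that $r(X)-m<\tau\le m+1$. $\square$

For analytic data, truncate the monomial vectors of Lemma 2.4 at degree $q$, and let $B$ be the Gram matrix of the tails. After the rescaling that makes $\|S\|\le1$, we have $m=O(q^d)$ and $B_{ii}=O(2^{-q})$. Thus every sample with $\rho_{\min}:=\min_i\rho(i)>0$ satisfies

$$r(X)\le C(\delta,M)\left(1+\log(\bar\rho/\rho_{\min}^2)\right)^d.$$

### 4.2. The generalized Hessian

We now use ordinary matrix notation. Let $\mathcal K_+^n$ be the cone of symmetric matrices that are positive semidefinite on $e^\perp$. Up to a constant and a sign convention for $D$, the dual function in [16] is

$$\theta(y):=\|\Pi_{\mathcal K_+^n}(\operatorname{Diag}(y)-D)\|_F^2/2.$$

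It has a unique minimizer $y^*$, and every matrix in the Clarke generalized Hessian $\partial^2\theta(y^*)$ is positive definite [16, Thm. 3.3, Cor. 3.4]. Theorem 3.4 determines the scale of these matrices.

**Theorem 4.2.** *Under the hypotheses of Theorem* 3.4 *with $K=1$, every $V\in\partial^2\theta(y^*)$ satisfies $I/n\preceq V\preceq I$. At least $n/2$ of its eigenvalues are at most $8r_*/n$.*

*Proof.* Let $\Pi_+$ be the projection onto the positive semidefinite cone, and put $Y:=J(D-\operatorname{Diag}(y^*))J$. The Gaffke–Mathar formula [8] is $\Pi_{\mathcal K_+^n}(A)=A+\Pi_+(-JAJ)$. Together with [16, eq. (10)], it gives $\Pi_+(Y)=-R-\operatorname{Diag}(y^*)$. This matrix annihilates $e$, so $y^*=-ns$ and $\Pi_+(Y)=nL$. Let $P$ be the projector onto its range.

Fix $h\in\mathbb R^n$ and set $Z:=\operatorname{Diag}(h)$. Since $\Pi_+(JAJ)=J\Pi_+(JAJ)J$, the chain rule [4, sect. 2.6] gives

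$$h^TVh=|h|^2-\operatorname{trace}\big(JZJ\,\mathcal W(JZJ)\big)\quad\text{for some }\mathcal W\in\partial\Pi_+(Y).$$

The block description of $\partial\Pi_+$ in [16, Prop. 3.1] shows that

$$\|PAP\|_F^2\le\operatorname{trace}(A\,\mathcal W(A))\le\|A\|_F^2$$

for symmetric $A$. Hence $h^TVh\le|h|^2$, and

$$h^TVh\ge|h|^2-\|JZJ\|_F^2=\frac2n|h|^2-\frac{(e^Th)^2}{n^2}\ge\frac{|h|^2}n,$$

$$h^TVh\le|h|^2-\|PZP\|_F^2\le2\sum_i(I-P)_{ii}h_i^2.$$

By Theorem 3.4, $\sum_{i\in\Omega'}(I-P)_{ii}=\dim\ker L'\le r_*$ and $|\Omega'|\ge3n/4$. So at least $n/2$ indices satisfy $(I-P)_{ii}\le4r_*/n$. Apply the min-max principle to the vectors supported on those indices. $\square$

Alternating projections amount to the gradient method for $\theta$ with unit step [8], [16, sect. 5]. When $\nabla\theta$ is differentiable at $y^*$, the linearized iteration therefore has spectral radius between $1-8r_*/n$ and $1-1/n$.

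## 5. Examples

The first example gives a family of data covered by Theorem 3.4. The other two show its limits.

*Example* 5.1 (curved spaces). Let $U$ be a complete, simply connected, analytic Riemannian manifold of nonpositive curvature that is not flat. Let $\delta$ be its squared distance, which is analytic. Suppose that (A2) holds and that $M$ has an interior point.

A convex geodesic ball that embeds isometrically in a Hilbert space is mapped onto a convex set, and so it is flat (cf. [6]). By analyticity, no ball in $U$ is flat. Thus (A3) holds. This covers hyperbolic spaces of dimension at least two, and positive definite matrices of order at least two with the affine invariant metric.

*Example* 5.2 (collapse under a small perturbation). Let $\mu$ be uniform on the circle, let the sample points be distinct, and put

$$\delta_\epsilon(z,z'):=\sum_{j\ge2}2^{-j}\big(1-\cos j(z-z')\big)-\epsilon\big(1-\cos(z-z')\big).$$

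A nonzero signed measure with finite support has a nonzero Fourier coefficient of some order $j\ge2$. For $\epsilon=0$, the matrix $-JDJ$ is therefore positive definite on $e^\perp$, and $r(X)=n-1$.

For every $\epsilon>0$, testing against $\cos z$ verifies (A3), so $r(X)$ is bounded as the empirical measure tends to $\mu$. Classical scaling still uses at least $n-3$ dimensions, because $JDJ$ changes by a matrix of rank at most two.

The bound $r_*$ must diverge as $\epsilon\downarrow0$. Indeed, the unweighted solution is within $2\epsilon$ of the sampled $\delta_0$ in $\|\cdot\|_2$, and $\delta_0$ has infinite rank.

*Example* 5.3 (smoothness is not enough). Let $\mu$ be uniform on $[0,1]$, and let $K=1$. Choose a smooth map $h:[0,1]\to\ell^2$ that vanishes on $[0,\frac12]$ and has infinite dimensional span. Put $f(x):=(x,h(x))$ and $X(x,x'):=|f(x)-f(x')|^2$.

Let $s\ge0$ be smooth, nonzero, and supported in $(0,\frac12)$. Let $q_0,q_1$ be an orthonormal basis of the affine functions in $L^2(s\,dx)$. By a theorem of Lazarev and Lieb [13], for any finitely many integrable functions $\psi_j$ on $[0,1]$ there is a smooth real $\vartheta$ with $\int\psi_je^{\mathrm i\vartheta}=0$ for all $j$. We can therefore make $w:=(q_0^2+q_1^2)^{1/2}e^{\mathrm i\vartheta}$ orthogonal to $q_0,q_1$ in $L^2(s\,dx)$. Define

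$$R(x,x'):=s(x)s(x')\Big(q_0(x)q_0(x')+q_1(x)q_1(x')-\operatorname{Re}\,w(x)\overline{w(x')}\Big).$$

Then $R(x,x)=0$ and $\int R_x=s(x)$. The operator $s-R$ annihilates all coordinates of $f$, and it is positive semidefinite by Bessel's inequality. The function $\delta:=X-\epsilon R$ is smooth. It is nonnegative for small $\epsilon>0$, since $R(x,x')=O(|x-x'|^2)$.

Take samples whose empirical measures tend to $\mu$. Order them, and lift them to $[0,1]$ by $i_n(x)=\lceil nx\rceil$. By (4),

$$\langle R^n-\epsilon R,\ X^n-X\rangle=-\langle R^n,X\rangle-\epsilon\langle R,X^n\rangle\le0.$$

Hence $\|X^n-X\|_2\le\|D^n-\delta\|_2\to0$. Since $X\ne\delta$, the function $\delta$ is non-Euclidean. Since $X$ has infinite rank and $\operatorname{rank}X^n\le r(X^n)+2$, we have $r(X^n)\to\infty$.

## 6. Conclusion and future research

We have shown that, under (A1)–(A3), the nearest EDM to a large sample has bounded embedding dimension, uniformly over positive weights of bounded ratio. Neither a rank constraint nor a penalty is needed. Analyticity cannot be weakened to smoothness.

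Two questions remain. First, our proof gives no value for $r_*$, and Theorem 4.1 requires knowledge of the residual. An effective bound in terms of $\delta$, $\mu$, and $K$ would tell a solver in advance how many eigenpairs the solution needs. Second, our assumptions exclude zero weights and functions with singularities. Such functions include geodesic distance across a cut locus and the truncated distance of [16, Example 5.4] that prompted this work. Theorem 4.2 matches the behavior reported for that example but does not cover it. It would be useful to know which piecewise analytic dissimilarities obey the dichotomy of Corollary 3.5.
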